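# A Short Proof of the Membership Rate in the Partial Correlation Network Model

Claude

*Autonomous unpublished manuscript*

## Summary

Wang & Xu (2026) establish a convergence rate for PartialCorr-Mixed-SCORE, a spectral estimator of overlapping group memberships from a panel of time series. This paper gives a shorter proof of their main theorem, for the same estimator and with the number of groups still allowed to grow. After one change of basis, membership reconstruction is a linear system whose matrix is close to the identity. The barycentric coordinates then need no analysis of their own, and the units are never split into well-behaved and exceptional sets. The only probabilistic tool is one application of the matrix Bernstein inequality. The same rate is obtained for the squared $\ell_1$ loss, which dominates the loss in the original statement.

**Keywords:** Concentration matrix; mixed membership; SCORE; spectral methods; matrix perturbation. *JEL Classification:* C33; C38; C55

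## 1 Introduction

Partial-correlation networks describe which units of a large panel remain dependent after conditioning on all the others. Brownlees et al. (2022) give such networks a community structure. Wang & Xu (2026), henceforth WX, let the communities overlap and the links carry weights, and they estimate the memberships by applying Mixed-SCORE (Jin et al. 2024) to the sample concentration matrix. Their main result, Theorem 4, bounds the mean squared membership error by

$$O_p\Big[K\log^2N\Big(\frac{\log N}{d_{\min}}+\frac NT\Big)\Big],$$

where $N$ is the number of units, $T$ the number of periods, $K$ the number of groups, and $d_{\min}$ the smallest expected degree.

The proof in WX follows the algorithm one quantity at a time. It compares the eigenvectors, a rotated eigenvalue matrix, the eigenvector ratios, a scaling vector, the barycentric coordinates and the normalized memberships with their population versions. The algorithm twice divides by a number that may be small, and each division is handled by counting exceptional units.

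This paper makes three simplifications. First, the whole reconstruction stage is treated as one linear system. In suitable coordinates the vertices lie on the coordinate axes, and the scaling step gives them approximately unit length because the connectivity matrix has unit diagonal. The system is therefore nearly the identity. Second, both divisions are handled by inequalities valid for every unit, even when the denominator is zero. Third, one concentration bound controls the links and the degrees together.

The argument draws on two strands of literature. The first concerns spectral membership estimation. Eigenvector ratios are due to Jin (2015). The simplex, the scaling formula, and the reduction of membership error to ratio and vertex errors are due to Jin et al. (2024), who bound the barycentric coordinates and the scaling vector in turn. Ke & Wang (2022) obtain unit-level $\ell_1$ bounds for a Laplacian version with growing $K$. They need leave-one-out eigenvector bounds, which the operator-norm assumption on the panel does not supply. Zhang et al. (2020) and Mao et al. (2018) recover memberships by regression on the normalized corners of a cone, and Lemma 5 below adopts that view. These papers do not cover the theorem of WX, and I know of no other proof of it.

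The second strand concerns random matrices. The concentration rate for normalized Laplacians is due to Oliveira (2009). Writing a Laplacian as a sum of rank-one edge terms is standard in graph sparsification (Spielman & Srivastava 2011). Lemma 3 is the theorem of Davis & Kahan (1970) in the form of Yu et al. (2015), and is reproved here. The normalization inequality that ends the proof of Lemma 5 goes back to Massera & Schäffer (1958). The contribution of this paper is the shorter route, chiefly Lemmas 1, 4 and 5.

Section 2 states the model, the estimator and the results, and Section 3 concludes. Appendix A contains all proofs and uses no result of WX.

## 2 Methodology

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_1$ is the $\ell_1$ norm of a vector. The relation $a\lesssim b$ means that $a$ is at most $b$ times a constant depending only on the constants in the assumptions. We take $N$ large and $K\ge2$, since $K=1$ is trivial.

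### 2.1 The Two-Path Network Model

Unit $i$ has a probability vector $\pi_i\in\mathbb R^K$, and $\pi_i'$ is row $i$ of $\Pi$. The matrix $B\in[0,1]^{K\times K}$ is symmetric and positive definite, with $B_{kk}=1$. Let $\Theta=\operatorname{diag}(\Theta_i)$ with $\Theta_i>0$, and $U=\operatorname{diag}(u_i)$ with $u_i\in(0,1)$.

Independently over pairs $i<j$, a link forms with probability $\Theta_i\Theta_j\pi_i'B\pi_j$ and then receives a Beta weight with mean $u_iu_j$. Absent links have weight zero. The weight matrix $W$ is thus symmetric, has zero diagonal, and has independent entries in $[0,1]$ above the diagonal. Its mean is

$$\mathbb EW=\operatorname{offdiag}(\Omega),\qquad \Omega=U\Theta\Pi B\Pi'\Theta U.$$

Let $D$ and $\mathcal D$ be the diagonal matrices of row sums of $W$ and $\mathbb EW$, and let $d_{\min}=\min_i\mathcal D_{ii}$. Put $L=I-D^{-1/2}WD^{-1/2}$, with $(D^{-1/2})_{ii}=0$ at isolated nodes. Given $W$, the panel $Y_1,\dots,Y_T$ is stationary and Gaussian with mean zero and covariance $\Sigma=\Lambda^{-1}$, where

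$$\Lambda=\sigma^{-2}I+\gamma L,\qquad \gamma=\phi/\sigma^2 .$$

The population signal is

$$M_0=\gamma\,\mathcal D^{-1/2}\Omega\,\mathcal D^{-1/2}=FBF',\qquad F=\gamma^{1/2}\mathcal D^{-1/2}U\Theta\Pi .$$

Row $i$ of $F$ is $f_i\pi_i'$ for a scalar $f_i>0$.

### 2.2 Algorithm

The estimator is that of WX, run with the true $K$ and a deterministic positive sequence $\tau_N\to0$.

**Algorithm 1** (PartialCorr-Mixed-SCORE).

1. Set $\hat\Sigma=T^{-1}\sum_tY_tY_t'$, $\hat\Lambda=\hat\Sigma^{-1}$ and $\hat M=-\operatorname{offdiag}(\hat\Lambda)$.
2. Take the largest eigenvalue $\hat\lambda_1$ of $\hat M$, and the $K-1$ others of largest modulus, $\hat\lambda_2,\dots,\hat\lambda_K$, in decreasing order of modulus. Collect orthonormal eigenvectors in $\hat X=[\hat x_1,\hat X_{-1}]$, with $\mathbf 1'\hat x_1>0$.
3. Let $\hat r_i$ be the Euclidean projection of $\hat X_{i,-1}'/\hat X_{i1}$ onto the centered ball of radius $S=\sqrt K\log N$. Set $\hat r_i=0$ if $\hat X_{i1}=0$. Write $\hat z_i=(1,\hat r_i')'$.
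4. Run a vertex search on the $\hat r_i$ to obtain $\hat v_1,\dots,\hat v_K$. Let $\hat{\mathcal V}$ have columns $(1,\hat v_k')'$, and set $\hat w_i=\hat{\mathcal V}^{+}\hat z_i$ (Moore–Penrose inverse).
5. Set $q_k=\hat\lambda_1+\hat v_k'\operatorname{diag}(\hat\lambda_2,\dots,\hat\lambda_K)\hat v_k$ and $\hat b_k=\max(q_k,\tau_N)^{-1/2}$.
6. Let $\hat\pi_i$ be the positive part of $\operatorname{diag}(\hat b)^{-1}\hat w_i$, rescaled to sum to one. If the positive part is zero, set $\hat\pi_i=K^{-1}\mathbf 1$. Let $\hat\Pi$ have rows $\hat\pi_i'$.

### 2.3 Theory

The assumptions are numbered as in WX, and each is implied by its counterpart there. The constants $c,C>0$ do not depend on $N$, $T$ or $K$. Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $M_0$, and let $\mathcal X=[x_1,\dots,x_K]=[x_1,\mathcal X_{-1}]$ hold orthonormal eigenvectors for the first $K$.

**Assumption 1** (Pure nodes). *For each $k$ there is a unit $i_k$ with $\pi_{i_k}=e_k$.*

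**Assumption 2** (Regularity). *The eigenvalues of $B$ and $F'F$ lie in $[c,C]$, and $\mu_1-\mu_2\ge c$. In addition, $d_{\min}/\log N\to\infty$, $\max_i\Omega_{ii}\le C$, $c\le\gamma\le C$ and $\sigma^2\ge c$.*

WX state the spectral conditions for $F'F/\gamma$ and $M_0/\gamma$, which is equivalent because $c\le\gamma\le C$.

**Assumption 3** (Covariance concentration). *$T>N$, $N/T\to0$, $\hat\Sigma$ is nonsingular, and $E_T=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I$ satisfies $\|E_T\|=O_p(\sqrt{N/T})$.*

**Assumption 4** (Delocalization). *For all $i$, $\mathcal X_{i1}\ge c/\sqrt N$ and $\max_{k\ge2}|\mathcal X_{ik}|\le C/\sqrt N$.*

#### 2.3.1 Population geometry

It is convenient to rotate the population basis rather than the sample one. For an orthogonal matrix $\mathbf H$ of order $K-1$, put

$$X=[x_1,\mathcal X_{-1}\mathbf H],\qquad r_i=X_{i,-1}'/X_{i1},\qquad z_i=(1,r_i')'.$$

The vertices are $v_k=r_{i_k}$, and $\mathcal V=[z_{i_1},\dots,z_{i_K}]$. Neither $\|r_i\|$ nor the singular values of $\mathcal V$ depend on $\mathbf H$. Assumption 4 gives $\|r_i\|\lesssim\sqrt K$, so $\|r_i\|\le S$.

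**Assumption 5** (Conditioning). *$\sigma_{\min}(\mathcal V)\ge c\sqrt K$.*

**Lemma 1** (Change of basis). *Under Assumptions 1, 2, 4 and 5, for every $\mathbf H$, the matrix $\Gamma=F'X$ satisfies $\|\Gamma\|+\|\Gamma^{-1}\|\lesssim1$ and $X'M_0X=\Gamma'B\Gamma$. There are numbers $s_i\gtrsim\sqrt K$ such that, for all $i$ and all $y\in\mathbb R^K$,*

$$\Gamma z_i=s_i\pi_i,\qquad \|\Gamma y\|_1\lesssim s_i\|y\|. \tag{1}$$

By (1), all pure nodes of group $k$ share the ratio $v_k$, so these are the vertices used by WX.

#### 2.3.2 Spectral perturbation

Write

$$\epsilon=\|\hat M-M_0\|,\qquad \delta^2=\frac{\log N}{d_{\min}}+\frac NT .$$

**Lemma 2** (Matrix deviation). *Under Assumptions 2 and 3, $\epsilon=O_p(\delta)$.*

**Lemma 3** (Eigenvectors). *Under Assumptions 2 and 4,*

$$\|\hat x_1-x_1\|\lesssim\epsilon,\qquad \min_{\mathbf H}\|\hat X_{-1}-\mathcal X_{-1}\mathbf H\|_F\lesssim\sqrt K\,\epsilon .$$

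#### 2.3.3 Ratios and membership recovery

Given $\mathbf H$ and a labeling of the estimated vertices, define

$$\Delta=\hat X-X,\qquad \rho_i=\|\hat r_i-r_i\|,\qquad \eta=\max_k\|\hat v_k-v_k\| .$$

The next two lemmas are deterministic and hold for every $\mathbf H$ and every labeling.

**Lemma 4** (Ratios). *Under Assumption 4, $N^{-1}\sum_i\rho_i^2\lesssim\|\Delta\|_F^2+S^2\|\hat x_1-x_1\|^2$.*

**Lemma 5** (Reconstruction). *Under Assumptions 1, 2, 4 and 5, for every $i$,*

$$\|\hat\pi_i-\pi_i\|_1\lesssim\rho_i+\eta+\epsilon+\|\Delta\| .$$

From now on $\mathbf H$ is the minimizer in Lemma 3, which is the Procrustes alignment used by WX. Any other $\mathbf H$ with $\|\hat X_{-1}-\mathcal X_{-1}\mathbf H\|_F=O_p(\sqrt K\delta)$ serves equally well.

**Assumption 6** (Vertex search). *For some random labeling of the estimated vertices, $\eta^2=O_p(N^{-1}\sum_i\rho_i^2)$.*

This is condition (18) of WX, with the rotation moved to the population side.

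**Theorem 1.** *Under Assumptions 1–6, with minima over $K\times K$ permutation matrices,*

$$\min_{\mathcal P}\frac1N\|\hat\Pi\mathcal P-\Pi\|_F^2\le\min_{\mathcal P}\frac1N\sum_{i=1}^N\|\mathcal P'\hat\pi_i-\pi_i\|_1^2=O_p\Big[K\log^2N\Big(\frac{\log N}{d_{\min}}+\frac NT\Big)\Big].$$

The bound on the left-hand side is Theorem 4 of WX. They also assume that the rate tends to zero, which is needed only to conclude consistency.

### 2.4 Discussion of the proof and the rate

The table compares the two arguments.

| Task | WX | This paper |
|---|---|---|
| Population geometry | Perron–Frobenius, barycentric coordinates and an eigenvalue formula for the scaling vector | The identity $F=XX'F$ |
| Network noise | Scalar Bernstein for degrees and matrix Bernstein for links | One matrix Bernstein bound |
| Spectral perturbation | Eigenvector bounds and a bound for the rotated eigenvalue matrix | Eigenvector bounds |
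| Ratios | Split into good and bad units | One inequality for all units |
| Reconstruction | Scaling lemma, barycentric lemma, their recombination and a second split | One near-identity system, equation (A.3) |

Several conditions of WX go unused: irreducibility, the bound on $d_{\max}/d_{\min}$, the presence of more than one pure node per group, and the upper bounds on $\mathcal X_{i1}$ and $\|\mathcal V\|$.

The proof also locates the factor $\log^2N$. The $\ell_1$ loss never exceeds 2, so Lemma 5 holds with $\min(\rho_i,1)$ in place of $\rho_i$. Making the same replacement in the proof of Lemma 4, and using $\|r_i\|\lesssim\sqrt K$, gives

$$\frac1N\sum_i\min(\rho_i,1)^2\lesssim\|\Delta\|_F^2+K\|\hat x_1-x_1\|^2 .$$

Under Assumptions 1–5 alone, the average squared $\ell_1$ loss is therefore $O_p(K\delta^2+\eta^2)$ for any vertex search. The factor $\log^2N$ enters only through the bound on $\eta$ supplied by Assumption 6.

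## 3 Conclusion

The membership rate of Wang & Xu (2026) follows from an operator-norm bound, the classical eigenvector perturbation argument and two elementary deterministic lemmas. Only Lemma 2 uses the distribution of the data, so another estimator of the concentration matrix can be substituted once its operator-norm error is known. As in the original theorem, the accuracy of the vertex search is a hypothesis. Verifying it for a specific procedure with growing $K$ is a separate problem.

## Appendix A. Proofs

Three standard facts are used.

- A normalized Laplacian with nonnegative weights has its spectrum in $[0,2]$.
- Weyl's inequality: corresponding ordered eigenvalues of two symmetric matrices differ by at most the operator norm of their difference.
- The matrix Bernstein inequality (Tropp 2012, Theorem 1.4): if $Z_l$ are independent, centered, symmetric $N\times N$ matrices with $\|Z_l\|\le\beta$ and $\|\sum_l\mathbb EZ_l^2\|\le\nu$, then for $\zeta>0$,

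$$\mathbb P\Big(\Big\|\sum_lZ_l\Big\|\ge\zeta\Big)\le2N\exp\Big(-\frac{\zeta^2}{2\nu+2\beta\zeta/3}\Big).$$

**Proof of Lemma 1.** The columns of $X$ are an orthonormal basis for the range of $M_0=FBF'$, which is the range of $F$. Hence $F=XX'F=X\Gamma'$. It follows that $\Gamma\Gamma'=F'F$, which bounds $\Gamma$ and $\Gamma^{-1}$. The identity $X'M_0X=\Gamma'B\Gamma$ is immediate.

Row $i$ of $F=X\Gamma'$ reads $\Gamma z_i=s_i\pi_i$, with $s_i=f_i/X_{i1}>0$. Put $a_k=s_{i_k}$. Then $\Gamma\mathcal V=\operatorname{diag}(a)$, so $a_k\gtrsim\sqrt K$ by Assumption 5. Also $z_i=s_i\mathcal V\operatorname{diag}(a)^{-1}\pi_i$, whose first coordinate is $1=s_i\sum_k\pi_{ik}/a_k$. Thus $s_i\ge\min_ka_k\gtrsim\sqrt K$, and $\|\Gamma y\|_1\le\sqrt K\|\Gamma y\|\lesssim s_i\|y\|$. ∎

**Proof of Lemma 2.** With $\alpha_{ij}=\mathcal D^{-1/2}(e_i-e_j)$, set

$$Q=\mathcal D^{-1/2}(D-W)\mathcal D^{-1/2}=\sum_{i<j}W_{ij}\alpha_{ij}\alpha_{ij}' .$$

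The summands are independent and positive semidefinite, with norm at most $\beta=2/d_{\min}$. The square of each is therefore dominated by $\beta$ times itself. Their mean sum $\mathbb EQ$ is the normalized Laplacian of $\mathbb EW$, so $\|\mathbb EQ\|\le2$. Matrix Bernstein applies to the centered summands with $\nu=2\beta$. With probability tending to one,

$$\|Q-\mathbb EQ\|\le\zeta:=4\sqrt{\log N/d_{\min}}\le1 .$$

Let $J=(\mathcal D^{-1}D)^{1/2}$, so that $Q=JLJ$, also when there are isolated nodes. The diagonal part of $Q-\mathbb EQ$ is $J^2-I$. On the same event, therefore, $\|J-I\|\le\|J^2-I\|\le\zeta$. Since $\|L\|\le2$, this gives $\|L-Q\|\le6\zeta$ and $\|L-\mathbb EQ\|\le7\zeta$.

For the panel, $\|\Lambda\|\le\sigma^{-2}+2\gamma\lesssim1$, and Assumption 3 gives

$$\|\hat\Lambda-\Lambda\|=\big\|\Lambda^{1/2}\{(I+E_T)^{-1}-I\}\Lambda^{1/2}\big\|=O_p(\sqrt{N/T}).$$

Finally, $M_0$ and $-\gamma\,\mathbb EQ$ agree off the diagonal, so

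$$\hat M-M_0=-\operatorname{offdiag}\{\hat\Lambda-\Lambda+\gamma(L-\mathbb EQ)\}-\operatorname{diag}(M_0).$$

Deleting the diagonal at most doubles an operator norm, and $\|\operatorname{diag}(M_0)\|\lesssim1/d_{\min}$. ∎

**Proof of Lemma 3.** By Assumption 2, $g=\min(\mu_1-\mu_2,\mu_K)\gtrsim1$, and $\mu_j=0$ for $j>K$. The left-hand sides in the lemma are at most $2$ and $2\sqrt K$. We may therefore assume that $\epsilon$ is below a small constant, and in particular that $\epsilon\le g/3$. By Weyl's inequality, Step 2 then selects the $K$ largest eigenvalues of $\hat M$. Extend them to a full orthonormal eigensystem $(\hat\lambda_j,\hat x_j)_{j\le N}$ in decreasing order.

Let $\mathcal I$ be $\{1\}$ or $\{2,\dots,K\}$. For $k\in\mathcal I$ and $j\notin\mathcal I$,

$$|\hat\lambda_j-\mu_k|\ge g/2,\qquad (\hat\lambda_j-\mu_k)\,\hat x_j'x_k=\hat x_j'(\hat M-M_0)x_k .$$

Hence $\sum_{j\notin\mathcal I}(\hat x_j'x_k)^2\le4\epsilon^2/g^2$. Let $\sigma_l\in[0,1]$ be the singular values of $\mathcal X_{\mathcal I}'\hat X_{\mathcal I}$, where the subscript selects columns. Minimizing over orthogonal $O$,

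$$\min_O\|\hat X_{\mathcal I}-\mathcal X_{\mathcal I}O\|_F^2=2\sum_l(1-\sigma_l)\le2\sum_l(1-\sigma_l^2)=2\sum_{k\in\mathcal I}\sum_{j\notin\mathcal I}(\hat x_j'x_k)^2\le\frac{8|\mathcal I|\epsilon^2}{g^2}.$$

This proves the second bound, and the first up to sign. The wrong sign is excluded because $\|\hat x_1+x_1\|\ge N^{-1/2}\mathbf 1'(\hat x_1+x_1)\ge c$. ∎

**Proof of Lemma 4.** Projection onto the ball is nonexpansive and fixes $r_i$. Since $X_{i,-1}'=X_{i1}r_i$,

$$|\hat X_{i1}|\,\rho_i\le\|\hat X_{i,-1}'-\hat X_{i1}r_i\|\le\|\Delta_{i,-1}\|+\|r_i\|\,|\Delta_{i1}| . \tag{A.1}$$

This is trivially true when $\hat X_{i1}=0$. Multiply $X_{i1}\le|\hat X_{i1}|+|\Delta_{i1}|$ by $\rho_i$, and use (A.1) with $\|r_i\|\le S$ and $\rho_i\le2S$:

$$\frac{c}{\sqrt N}\,\rho_i\le X_{i1}\rho_i\le\|\Delta_{i,-1}\|+3S|\Delta_{i1}| .$$

Square and sum over $i$. ∎

**Proof of Lemma 5.** Put $\omega=\eta+\epsilon+\|\Delta\|$. The loss is at most 2, so we may assume that $\omega$ is below a small constant. Let $a_k=s_{i_k}$ and $h_k=\Gamma\hat{\mathcal V}e_k/a_k$. Applying (1) at the pure node $i_k$ gives $\|h_k-e_k\|_1\lesssim\eta$.

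Define $\hat B$ by $\Gamma'\hat B\Gamma=\hat X'\hat M\hat X=\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_K)$. By Lemma 1,

$$\|\hat B-B\|\lesssim\|\hat X'\hat M\hat X-X'M_0X\|\le\epsilon+2\|M_0\|\,\|\Delta\|\lesssim\omega .$$

The quadratic form in Step 5 is $q_k=a_k^2\,h_k'\hat Bh_k$. Since $B_{kk}=1$ and $\|B\|\lesssim1$, we get $|q_k/a_k^2-1|\lesssim\omega$. In particular $q_k\gtrsim K$, so the floor $\tau_N$ is inactive and $|a_k\hat b_k-1|\lesssim\omega$.

Now set $Z=\Gamma\hat{\mathcal V}\operatorname{diag}(\hat b)$. Its $k$-th column $a_k\hat b_kh_k$ is within a constant multiple of $\omega$ of $e_k$ in $\ell_1$. Hence, for all $y$,

$$\|(Z-I)y\|_1\lesssim\omega\|y\|_1,\qquad \|Zy\|_1\ge\tfrac12\|y\|_1 . \tag{A.2}$$

Thus $Z$ and $\hat{\mathcal V}$ are invertible, and $\hat{\mathcal V}\hat w_i=\hat z_i$. The vector $y_i=s_i^{-1}\operatorname{diag}(\hat b)^{-1}\hat w_i$ solves $Zy_i=\Gamma\hat z_i/s_i$, whereas $\pi_i=\Gamma z_i/s_i$. Subtracting,

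$$Z(y_i-\pi_i)=s_i^{-1}\Gamma(\hat z_i-z_i)-(Z-I)\pi_i . \tag{A.3}$$

By (1) and (A.2), $\|y_i-\pi_i\|_1\lesssim\rho_i+\omega$.

By Step 6, the positive part of $y_i$ satisfies $y_i^+=\|y_i^+\|_1\,\hat\pi_i$, even when it is zero. Since $\pi_i$ is a probability vector,

$$\|\hat\pi_i-y_i^+\|_1=\big|1-\|y_i^+\|_1\big|\le\|y_i^+-\pi_i\|_1\le\|y_i-\pi_i\|_1 .$$

The triangle inequality gives $\|\hat\pi_i-\pi_i\|_1\le2\|y_i-\pi_i\|_1\lesssim\rho_i+\omega$. ∎

**Proof of Theorem 1.** Label the vertices as in Assumption 6, which only permutes the columns of $\hat\Pi$. By Lemmas 2 and 3, $\epsilon$ and $\|\hat x_1-x_1\|$ are $O_p(\delta)$, and $\|\Delta\|\le\|\Delta\|_F=O_p(\sqrt K\delta)$. Lemma 4 gives $N^{-1}\sum_i\rho_i^2=O_p(S^2\delta^2)$, and Assumption 6 gives $\eta^2=O_p(S^2\delta^2)$. Squaring the bound of Lemma 5 and averaging over $i$,

$$\frac1N\sum_{i=1}^N\|\hat\pi_i-\pi_i\|_1^2=O_p(S^2\delta^2)=O_p\Big[K\log^2N\Big(\frac{\log N}{d_{\min}}+\frac NT\Big)\Big].$$

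The first inequality of the theorem holds because the Euclidean norm is at most the $\ell_1$ norm. ∎
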